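# Iterated CVaR Reinforcement Learning with Linear Features: The Exact Exponent of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Iterated CVaR reinforcement learning with a generative model, risk level $\tau$ and discount factor $\gamma$. Deng, Khan and Zou (2025) showed that its sample complexity is linear in the number $SA$ of state-action pairs. We determine how far this factor can be reduced when the action-value function of every policy is linear in $d$ known features. For every fixed $\tau\in(0,1]$ and $\gamma\in(0,1)$, learning an $\epsilon$-optimal policy takes at most $\tilde{\mathcal O}(d^{\kappa}/\epsilon^2)$ and at least $d^{\kappa-o(1)}/\epsilon^2$ samples, where
$$\kappa=\max\Big\{2,\ \frac{\ln\tau}{2\ln\gamma}\Big\}.$$
Thus the risk-neutral exponent $2$ survives exactly when $\tau\ge\gamma^4$, and the exponent grows without bound below this threshold. The instances that force this growth have two actions and require $S^{1-o(1)}/\epsilon^2$ samples, so a tabular method that ignores the features is essentially optimal on them. We also show that, for $\tau\le\gamma^4$, evaluating one policy at one state has exponent exactly $\kappa-1$, whereas its risk-neutral cost does not depend on $d$.

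## 1 Introduction

In risk-sensitive reinforcement learning (RL), an agent must account for unfavorable outcomes as well as average ones. The Iterated CVaR objective does so by replacing the expectation in each Bellman update with the mean of the worst $\tau$-fraction of next-state values.

Deng, Khan and Zou (2025) analyzed this objective with a generative model. With $H=1/(1-\gamma)$, their upper bound is $\tilde{\mathcal O}(SAH^4/(\tau^2\epsilon^2))$. For $\tau\ge\gamma$ they obtain the risk-neutral rate $\tilde{\mathcal O}(SAH^3/\epsilon^2)$. In these bounds, risk aversion affects the dependence on $H$ and $\tau$ but leaves the dependence on the size of the problem unchanged.

In risk-neutral RL, good features remove the factor $SA$. If the action-value function of every policy is linear in $d$ known features, then $\tilde{\mathcal O}(d^2\operatorname{poly}(H)/\epsilon^2)$ samples suffice (Lattimore et al., 2020). The proof estimates values by averaging rollouts, and a nested CVaR is not such an average. We therefore ask: *what replaces $SA$ for Iterated CVaR?*

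The answer depends on the single parameter
$$\lambda=\frac{\ln\tau}{\ln\gamma},\qquad\text{that is,}\qquad \tau=\gamma^{\lambda}.$$
We show that $SA$ can be replaced by $d^{\max\{2,\lambda/2\}}$, and by no smaller power of $d$, even with adaptive sampling. For $\gamma=0.99$ the exponent is about $5.2$ at $\tau=0.9$ and about $34$ at $\tau=0.5$. The condition $\tau\ge\gamma$ of Deng et al. reads $\lambda\le1$. Our results show that a fixed polynomial bound is possible if and only if $\lambda$ is bounded.

For the lower bound, we hide one slightly worse transition among $N$ states in such a way that the $N$ resulting value functions span only $N^{2/\lambda+o(1)}$ dimensions. For the upper bound, we test the Bellman equation at many accuracies at once. Both arguments also give the exact exponent for evaluation at a single state.

| Problem | Lower bound | Upper bound |
|---|---|---|
| Tabular Iterated CVaR (Deng et al., 2025) | $SA/\epsilon^2$ | $SA/\epsilon^2$ |
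| Risk-neutral, linear (Lattimore et al., 2020; Weisz et al., 2022b) | $d^2/\epsilon^2$ | $d^2/\epsilon^2$ |
| Iterated CVaR, linear, $\tau\ge\gamma^4$ (**this work**) | $d^2/\epsilon^2$ | $d^2/\epsilon^2$ |
| Iterated CVaR, linear, $\tau<\gamma^4$ (**this work**) | $d^{\lambda/2-o(1)}/\epsilon^2$ | $d^{\lambda/2}/\epsilon^2$ |
| Evaluation at one state, $\tau\le\gamma^4$ (**this work**) | $d^{\lambda/2-1-o(1)}/\epsilon^2$ | $d^{\lambda/2-1}/\epsilon^2$ |

*Table 1: Sample complexity for fixed $\tau,\gamma$ and small $\epsilon$, omitting constants and logarithms.*

## 2 Related Work

**Iterated CVaR RL.** Ruszczyński (2010) developed dynamic programming for nested risk measures, and Du et al. (2022) studied online Iterated CVaR RL. Since Deng et al. (2025), generative-model bounds have been proved for recursive optimized certainty equivalents (Mortensen and Talebi, 2026) and sharpened for entropic risk (Bahrami et al., 2026). These results are tabular. Chen et al. (2023) treat function approximation by placing structure on the transition kernel, which we leave unrestricted.

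**Robust RL with Linear Features.** Iterated CVaR is a robust objective in which an adversary may multiply transition probabilities by at most $1/\tau$. Tamar et al. (2014) prove that projected robust value iteration converges under a domination condition which, for this adversary and the nominal kernel, holds when $\tau>\gamma$. We are not aware of earlier matching bounds on the exponent of $d$ for a risk-averse objective under value realizability alone.

**Linear Realizability in Risk-Neutral RL.** Our outer loop, policy iteration from an optimal design, follows Lattimore et al. (2020). When only $Q^*$ is linear, Weisz et al. (2021) prove an exponential lower bound using exponentially many actions. Weisz et al. (2022a) reduce the number of actions by letting the agent correct a guess one coordinate at a time.

We borrow the shifted Johnson–Lindenstrauss kernel and the idea of identity (9) from the first of these papers, and coordinatewise correction from the second. A CVaR adversary, however, controls only $\ln(1/\tau)$ nats per step. Our construction must use essentially all of this control while keeping every intermediate value linear in few features.

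**Tools for the Upper Bound.** We use $L^p$ error propagation in the spirit of Munos (2007), simulator-based Bellman tests as in Mhammedi et al. (2024), and the PAC-Bayes margin argument of Langford and Shawe-Taylor (2002) and McAllester (2003). The power $d^{p/2}$ is familiar from the discretization of subspaces of $L^p$ (Bourgain et al., 1989), which suggested our allocation of samples across accuracies.

## 3 Preliminaries and Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\nu f=\sum_x\nu(x)f(x)$. The letters $C,c$ denote positive universal constants. In asymptotic statements about $d$, the parameters $\tau,\gamma$ are fixed, $\tilde{\mathcal O}$ hides polylogarithmic factors in $d/\epsilon$, and $o(1)$ tends to zero as $d\to\infty$, uniformly in $\epsilon$. We set
$$H=\frac1{1-\gamma},\qquad \lambda=\frac{\ln\tau}{\ln\gamma},\qquad p=\max\{4,\lambda\}=2\kappa .$$

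**Conditional Value-at-Risk.** For a distribution $P$ and a function $V$ on a finite set,
$$\mathrm{CVaR}_P(V)=\min\{\nu V:\ \nu\text{ a distribution},\ \nu\le P/\tau\}.\tag{1}$$
The minimizer keeps the lowest $\tau$-fraction of the mass. This functional is monotone and commutes with the addition of constants.

**Iterated CVaR Objective.** An MDP has finite sets $\mathcal S,\mathcal A$ of sizes $S,A$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$, and an unknown kernel $P$. The values of a stationary policy $\pi$ are the unique solution of
$$Q^\pi(s,a)=r(s,a)+\gamma\,\mathrm{CVaR}_{P(\cdot|s,a)}(V^\pi),\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).$$
They lie in $[0,H]$. The optimal value $V^*=\max_\pi V^\pi$ is the fixed point of the corresponding optimality operator, which is a $\gamma$-contraction in the maximum norm.

**Linear Realizability.** The learner is given features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Let $\mathcal F=\{\phi^\top\theta:\theta\in\mathbb R^d\}$. An instance is *realizable* if $Q^\pi\in\mathcal F$ for every stationary $\pi$.

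**Generative Model and Goal.** A call at $(s,a)$ returns a fresh draw from $P(\cdot|s,a)$, and calls may be chosen adaptively. A policy is $\epsilon$-optimal if $V^*(s)-V^\pi(s)\le\epsilon$ for all $s$. Let $n^*(d,\epsilon)$ be the smallest budget of calls with which some algorithm returns an $\epsilon$-optimal stationary policy, with probability at least $3/4$, on every realizable instance.

## 4 Algorithm

The algorithm is policy iteration with a new evaluation step. To describe that step, fix a deterministic policy $\pi$. Let $P^\pi$ be the kernel that moves a pair $z=(s,a)$ to $(s',\pi(s'))$, where $s'\sim P(\cdot|z)$.

**Sampling Distribution.** Fix any pair $z_0$. Let $\rho$ be the equal mixture of the point mass at $z_0$ and the Kiefer–Wolfowitz design of Lemma 1. Write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm and put $D=2d$. Then
$$\|f\|_\infty\le\sqrt D\,\|f\|_\rho\quad\text{and}\quad |f(z_0)|\le\sqrt2\,\|f\|_\rho\qquad\text{for all }f\in\mathcal F.\tag{2}$$
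Set $T=\lceil H\ln(2\sqrt D)\rceil$, $\rho_t=\rho(P^\pi)^t$ and $\mu=\frac1T\sum_{t=0}^{T-1}\rho_t$. Drawing from $\mu$ takes fewer than $T$ calls.

**Empirical Bellman Residual.** A *probe of size $n$* is a tuple $Z=(z,z_1',\dots,z_n')$, where $z\sim\mu$ and the $z_i'$ are independent draws from $P^\pi(\cdot|z)$. Let $\widehat P$ be the empirical law of the $z_i'$. The true and empirical residuals of $f$ are
$$e_f(z)=f(z)-r(z)-\gamma\,\mathrm{CVaR}_{P^\pi(\cdot|z)}(f),\qquad \widehat e_f(Z)=f(z)-r(z)-\gamma\,\mathrm{CVaR}_{\widehat P}(f).$$

**Accuracy Levels.** Given $\sigma\in(0,D^{-1/2}]$ and $\delta\in(0,1)$, set
$$K=32T,\qquad J=\lfloor\log_2(K\sqrt D)\rfloor,\qquad L=C_0\,p\ln\frac{2dH}{\tau\sigma\delta},$$
where $C_0$ is a large universal constant. For $0\le j<J$, set
$$y_j=\frac{2^j\sigma}{K},\qquad n_j=\Big\lceil\frac{H^2L}{\tau^2y_j^2}\Big\rceil,\qquad m_j=\big\lceil 28\,JDLK^2\,4^{-j}\,2^{(j+1)p}\big\rceil .$$

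> **Algorithm 1: Eval$(\pi,\sigma,\delta)$**
> 1. For each $j=0,\dots,J-1$, draw $m_j$ independent probes of size $n_j$.
> 2. Return any $f\in\mathcal F$ with $0\le f\le H$ such that $|\widehat e_f(Z)|\le y_j$ for every $j$ and every level-$j$ probe $Z$. Return $0$ if there is none.

> **Algorithm 2: ICVaR-PI$(\epsilon,\delta)$**
> 1. Set $B=\lceil H\ln(2H/\epsilon)\rceil$ and $\sigma=\epsilon/(4H^2\sqrt D)$. Start from any deterministic policy $\pi$.
> 2. Repeat $B$ times: compute $f=\mathrm{Eval}(\pi,\sigma,\delta/B)$ and replace $\pi$ by a greedy policy for $f$.
> 3. Return $\pi$.

Step 2 of Algorithm 1 is a nonconvex feasibility problem. Our guarantees concern the number of samples and not the running time.

## 5 Theoretical Results

We begin with the guarantee for ICVaR-PI.

**Theorem 1 (Sample Complexity Upper Bound).** *Let $\tau\in(0,1]$ and $\gamma,\epsilon,\delta\in(0,1)$. On every realizable instance, ICVaR-PI returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It makes at most*
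$$\frac{H^{p+7}\,d^{\,p/2}}{\tau^2\epsilon^2}\Big(C\ln\frac{2dH}{\tau\epsilon\delta}\Big)^{p+5}$$
*calls, where $p=\max\{4,\lambda\}$.*

**Remark 1.** The bound does not involve $S$ or $A$, and it has the rate $\epsilon^{-2}$ at every risk level. We have not optimized the power of $H$.

*Proof sketch* (the full proof is in Appendix B). In one step, the adversary inflates an $L^p$ norm by at most $\tau^{-1/p}$. For $p\ge\lambda$ the discount offsets this, so it suffices to make the residual of order $\sigma$ in $L^p(\mu)$. For this, a residual of size $x\sigma$ must have probability at most about $x^{-p}$, for $1\le x\le\sqrt d$.

At resolution $x\sigma$, a $\sigma$-ball of $\mathcal F$ has effective dimension only $d/x^2$. We therefore need about $dx^{p-2}$ probes, each of size about $(x\sigma)^{-2}$. With $\sigma\approx\epsilon/\sqrt d$, the cost is $d^2x^{p-4}/\epsilon^2$. The finest level costs $d^2/\epsilon^2$ and the coarsest costs $d^{p/2}/\epsilon^2$. ∎

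The next theorem shows that both costs are necessary.

**Theorem 2 (Sample Complexity Lower Bound).** *Let $\gamma\in(0,1)$ and $0<\epsilon\le\gamma^2/288$.*

*(a) For $\tau\in(0,1)$, we have $n^*(d,\epsilon)\ge d^{\lambda/2-o(1)}/\epsilon^2$. This holds already for MDPs with two actions and $S=d^{\lambda/2+o(1)}$ states.*

*(b) For $\tau\in(0,1]$ and $d\ge2$, we have $n^*(d,\epsilon)\ge c\,\gamma^2d^2/(\tau\epsilon^2)$.*

**Remark 2.** In terms of $S$, part (a) reads $S^{1-o(1)}/\epsilon^2$. So the linear dependence on $S$ in Deng et al. (2025) cannot be improved polynomially, even when exact features of dimension $S^{2/\lambda+o(1)}$ are supplied.

*Lower Bound Analysis* (the full proof is in Appendix C). Part (b) is a standard hypercube argument. For part (a), the hidden state is a word $w\in[q]^k$. Each word $a$ is a state, and its value falls below a baseline by a multiple of $\prod_i\psi(a_i,w_i)$. The matrix $\psi$ has ones on its diagonal and entries near $\eta$ elsewhere, which is possible in rank about $\eta^{-2}$.

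From $a\ne w$, the adversary can correct one letter. This multiplies the product by about $1/\eta$. It takes about $\ln q/\ln(1/\tau)$ steps, which cost a discount of $q^{-1/\lambda}$. For $\eta\approx q^{-1/\lambda}$ we make these two effects cancel exactly. One fixed kernel then satisfies the Bellman equation for $w$ at every state except $w$ itself, so the learner must search $q^k$ states. Only one letter is being rewritten at any time, so the dimension is about $q\cdot q^{2k/\lambda}$.

**The Exact Exponent.** Theorems 1 and 2 give, for every fixed $\epsilon\le\gamma^2/288$,
$$\lim_{d\to\infty}\frac{\ln n^*(d,\epsilon)}{\ln d}=\max\Big\{2,\frac{\ln\tau}{2\ln\gamma}\Big\}.$$

- If $\tau\ge\gamma^4$, the complexity is $d^2/\epsilon^2$ up to logarithms, as in risk-neutral RL.
- If $\tau<\gamma^4$, the exponent exceeds $2$. For constant $\tau$ and $\gamma\to1$, it is asymptotic to $\frac12H\ln(1/\tau)$.
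- Over a family of pairs $(\tau,\gamma)$, one polynomial in $d,H,1/\tau,1/\epsilon$ bounds $n^*$ if and only if $\lambda$ is bounded on the family.

## 6 Evaluation at a Single State

An $\epsilon$-optimal policy must be good at all states, and one might suspect that this causes the hardness. We therefore consider estimating the single number $Q^\pi(z_0)$, for a given deterministic policy $\pi$ and a given pair $z_0$. When $\tau=1$, rollouts do this with $\tilde{\mathcal O}(H^3/\epsilon^2)$ calls and no features.

**Theorem 3 (Single-State Evaluation).** *Fix $\gamma\in(0,1)$ and $0<\tau\le\gamma^4$, and let $0<\epsilon\le1/d$. To estimate $Q^\pi(z_0)$ within $\epsilon$, with probability at least $3/4$, on every realizable instance, $\tilde{\mathcal O}(d^{\lambda/2-1}/\epsilon^2)$ calls are sufficient and $d^{\lambda/2-1-o(1)}/\epsilon^2$ calls are necessary.*

In this range, asking for one value instead of a whole policy saves just one factor of $d$. The proof is in Appendix D.

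## 7 Conclusion

Under linear realizability, the factor $SA$ in Iterated CVaR RL can be reduced to $d^{\max\{2,\ln\tau/(2\ln\gamma)\}}$ and to no smaller power of $d$. It remains open to remove the $d^{o(1)}$ gap, to find the optimal dependence on $H$, and to attain the exponent with an efficient algorithm. Our hard instances also use transition probabilities below $\tau$, so they do not settle the exponent in the Worst-Path regime of Deng et al. (2025).

## References

- A. Bahrami, O. Mortensen, M. S. Talebi (2026). Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931.
- J. Bourgain, J. Lindenstrauss, V. Milman (1989). Approximation of zonoids by zonotopes. *Acta Math.* 162.
- Y. Chen, Y. Du, P. Hu, S. Wang, D. Wu, L. Huang (2023). Provably efficient iterated CVaR reinforcement learning with function approximation. arXiv:2307.02842.
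- Z. Deng, S. Khan, S. Zou (2025). Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. *AISTATS*. arXiv:2503.08934.
- Y. Du, S. Wang, L. Huang (2022). Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path. arXiv:2206.02678.
- J. Kiefer, J. Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
- J. Langford, J. Shawe-Taylor (2002). PAC-Bayes & margins. *NeurIPS*.
- T. Lattimore, C. Szepesvári, G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- D. McAllester (2003). Simplified PAC-Bayesian margin bounds. *COLT*.
- Z. Mhammedi, D. J. Foster, A. Rakhlin (2024). The power of resets in online reinforcement learning. *NeurIPS*.
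- O. Mortensen, M. S. Talebi (2026). On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763.
- R. Munos (2007). Performance bounds in $L_p$-norm for approximate value iteration. *SIAM J. Control Optim.* 46.
- A. Ruszczyński (2010). Risk-averse dynamic programming for Markov decision processes. *Math. Program.* 125.
- A. Tamar, S. Mannor, H. Xu (2014). Scaling up robust MDPs using function approximation. *ICML*.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- G. Weisz, P. Amortila, C. Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- G. Weisz, C. Szepesvári, A. György (2022a). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*.
- G. Weisz, A. György, T. Kozuno, C. Szepesvári (2022b). Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*.

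## A Notations and Useful Lemmas

**Lemma 1 (Kiefer and Wolfowitz, 1960).** *Let $\mathcal F$ be a space of functions on a finite set, of dimension at most $d$. There is a distribution $\rho_G$ such that $\|f\|_\infty^2\le d\,\rho_G(f^2)$ for all $f\in\mathcal F$.*

**Lemma 2.** *For a fixed $f$ with $0\le f\le H$ and a probe $Z$ of size $n$ with first entry $z$,*
$$\Pr\big(|\widehat e_f(Z)-e_f(z)|>y\mid z\big)\le2\exp(-2n\tau^2y^2/H^2).$$

*Proof.* We have $\mathrm{CVaR}_P(f)=\int_0^H\big(1-P(f\le x)/\tau\big)_+\,dx$. The error is therefore at most $H/\tau$ times the maximum distance between the true and empirical distribution functions of $f$. This distance exceeds $t$ with probability at most $2e^{-2nt^2}$ (Massart, 1990). ∎

We also use the following standard facts.

- **Divergences.** $\mathrm{KL}(P\|P')\le\sum_x(P(x)-P'(x))^2/P'(x)$, and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker).
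- **Chain rule.** The KL divergence between an algorithm's transcripts in two MDPs is $\sum_z\mathbb E[n_z]\,\mathrm{KL}(P(\cdot|z)\|P'(\cdot|z))$. Here $n_z$ counts calls at $z$, and the expectation is taken in the first MDP.
- **Donsker–Varadhan.** $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^F$ for bounded $F$.
- **Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Suppose the laws indexed by adjacent points of $\{\pm1\}^m$ are within total variation $t$. Then every estimator has worst-case expected Hamming error at least $\frac m2(1-t)$.

## B Proof of Theorem 1: Sample Complexity Upper Bound

In Steps 1–3, we fix $\pi$ and write $Q=Q^\pi\in\mathcal F$. Let $I=\lceil\log_2(H/\sigma)\rceil$ and $x=2dH/(\tau\sigma\delta)\ge2$. Then $I,J,K\le x^{C}$ and $m_j,n_j\le Lx^{Cp}$. Hence, for large enough $C_0$,
$$L\ge\max\{1,T/H\},\qquad 4m_j(n_j+1)\le e^{L/2},\qquad 2e^{-2L}\sum_jm_j+IJe^{-L}\le\delta.\tag{3}$$

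**Step 1: From residuals to errors.**

**Lemma 3.** *Every $f\in\mathcal F$ satisfies $\|f-Q\|_\rho\le2T\,\|e_f\|_{L^p(\mu)}$.*

*Proof.* For $g\ge0$, define $Mg(z)=\gamma\max_\nu\nu g$, where the maximum is over distributions $\nu\le P^\pi(\cdot|z)/\tau$. The operator $M$ is monotone and subadditive, and $\|Mg\|_\infty\le\gamma\|g\|_\infty$. Jensen's inequality and $\gamma^p\le\tau$ give
$$(Mg)^p\le\frac{\gamma^p}{\tau}P^\pi(g^p)\le P^\pi(g^p).$$
Thus $\|Mg\|_{L^p(\rho_t)}\le\|g\|_{L^p(\rho_{t+1})}$.

Take $g=|f-Q|$. By (1) and $e_Q=0$, we have $g\le|e_f|+Mg$. Iterating gives
$$g\le\sum_{t<T}M^t|e_f|+\gamma^T\|g\|_\infty .$$
By (2) and the choice of $T$, the last term is at most $\frac12\|g\|_\rho$. Since $p\ge2$,
$$\tfrac12\|g\|_\rho\le\sum_{t<T}\big\|M^t|e_f|\big\|_{L^p(\rho)}\le\sum_{t<T}\|e_f\|_{L^p(\rho_t)}\le T\|e_f\|_{L^p(\mu)}.\qquad∎$$

**Step 2: Generalization at one accuracy level.**

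**Lemma 4.** *Fix $R,u>0$. Let $Z_1,\dots,Z_m$ be independent probes of size $n$, where $4m(n+1)\le e^{L/2}$. With probability at least $1-e^{-L}$, every $f\in\mathcal F$ with $\|f-Q\|_\rho\le R$ and $\max_i|\widehat e_f(Z_i)|\le u$ satisfies*
$$\Pr_Z\big(|\widehat e_f(Z)|>3u\big)\le\frac4m\Big(\frac12+\frac{2DLR^2}{u^2}+L\Big),$$
*where $Z$ is a fresh probe of size $n$.*

*Proof.* Let $\xi\in\mathcal F$ have independent $\mathcal N(0,v)$ coordinates in a $\rho$-orthonormal basis, with $v=u^2/(4DL)$. By (2), each $\xi(z)$ has variance at most $vD$, so $\Pr(|\xi(z)|>u/2)\le2e^{-L/2}$. Adding $\xi$ changes an empirical residual by at most twice the maximum of $|\xi|$ on the probe. Hence, for every $f$ and every fixed probe $Z$,
$$\Pr_\xi\big(|\widehat e_{f+\xi}(Z)-\widehat e_f(Z)|>u\big)\le2(n+1)e^{-L/2}\le\frac1{2m}.\tag{4}$$

For $h\in\mathcal F$, put
$$\ell_h(Z)=\mathbf 1\{|\widehat e_h(Z)|>2u\},\qquad F(h)=\frac m2\,\mathbb E_Z\ell_h(Z)-\sum_i\ell_h(Z_i).$$
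For fixed $h$, with $a=\mathbb E_Z\ell_h(Z)$, the expectation of $e^{F(h)}$ over the sample is $\big[e^{a/2}(1-(1-e^{-1})a)\big]^m\le1$. By Fubini's theorem and Markov's inequality, $\mathbb E_\xi e^{F(Q+\xi)}\le e^L$ with probability at least $1-e^{-L}$.

On this event, apply the Donsker–Varadhan inequality to the laws of $f+\xi$ and $Q+\xi$. For all $f\in\mathcal F$ simultaneously,
$$\frac m2\,\mathbb E_\xi\mathbb E_Z\ell_{f+\xi}(Z)\le\sum_i\mathbb E_\xi\ell_{f+\xi}(Z_i)+\frac{\|f-Q\|_\rho^2}{2v}+L .$$
For $f$ as in the statement, (4) bounds the sum on the right by $1/2$. It also bounds the left side from below by $\frac m4\Pr_Z(|\widehat e_f(Z)|>3u)$. ∎

**Step 3: Combining the levels.**

**Lemma 5.** *With probability at least $1-\delta$, Algorithm 1 returns $f$ with $\|f-Q\|_\rho\le\sigma$. It makes at most*
$$\frac{H^{p+2}d^{\,p/2-1}}{\tau^2\sigma^2}\Big(C\ln\frac{2dH}{\tau\sigma\delta}\Big)^{p+4}$$
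*calls.*

*Proof.* By Lemma 2, $Q$ fails any given test with probability at most $2e^{-2L}$. Apply Lemma 4 to each level $j<J$ and each radius $R=2^i\sigma$, $i\in[I]$, with $u=u_j:=2^jR/K\ge y_j$. By (3), with probability at least $1-\delta$, all these applications succeed and $Q$ passes all tests. The output $f$ then passes all tests as well.

Suppose that $\|f-Q\|_\rho>\sigma$. Since $\|f-Q\|_\rho\le H$, one of the radii satisfies $R/2<\|f-Q\|_\rho\le R$. If $|e_f(z)|>4u_j$, then by Lemma 2 a fresh level-$j$ probe at $z$ has $|\widehat e_f|>3u_j$ with probability at least $1/2$. Using Lemma 4, $L\ge1$ and $DK^24^{-j}\ge1$, we obtain
$$\mu(|e_f|>4u_j)\le\frac8{m_j}\Big(\frac12+2DLK^24^{-j}+L\Big)\le\frac{28DLK^24^{-j}}{m_j}\le\frac{2^{-(j+1)p}}J .$$
Moreover, $\|e_f\|_\infty\le2\|f-Q\|_\infty\le2\sqrt DR\le4u_J$, where $u_J=2^JR/K$. Therefore
$$\|e_f\|_{L^p(\mu)}^p\le(4u_0)^p+\sum_{j<J}(4u_{j+1})^p\,\mu(|e_f|>4u_j)\le2(4u_0)^p .$$
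Lemma 3 now gives $\|f-Q\|_\rho\le16Tu_0=R/2$, a contradiction.

It remains to count calls. Since $y_j\le\sqrt D\sigma\le1$, (3) gives $n_j\ge T$. A level-$j$ probe thus costs at most $2n_j$ calls. The total is at most
$$2\sum_{j<J}m_jn_j\le\frac{CJL^2H^2DK^4}{\tau^2\sigma^2}\sum_{j<J}2^{(j+1)(p-4)}\le\frac{CJ^2L^2H^2K^pD^{p/2-1}}{\tau^2\sigma^2},$$
where we used $p\ge4$ and $2^J\le K\sqrt D$. Substituting the values of $K,J,L$ gives the claim. ∎

**Step 4: Policy improvement.** Each evaluation uses fresh samples. By Lemma 5 and (2), with probability at least $1-\delta$, all $B$ evaluations satisfy $\|f-Q^\pi\|_\infty\le\epsilon_1:=\epsilon/(4H^2)$.

Let $\pi'$ be greedy for $f$. Let $\mathcal T^{\pi'}$ and $\mathcal T$ be the evaluation and optimality operators on state values. Then
$$\mathcal T^{\pi'}V^\pi\ge\mathcal TV^\pi-2\epsilon_1\ge V^\pi-2\epsilon_1 .$$
The operator $\mathcal T^{\pi'}$ is monotone and multiplies added constants by $\gamma$. Iterating it gives $V^{\pi'}\ge V^\pi-2H\epsilon_1$. Applying it once more gives
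$$V^{\pi'}\ge\mathcal T^{\pi'}V^\pi-2\gamma H\epsilon_1\ge\mathcal TV^\pi-2H\epsilon_1 .$$
Hence $\|V^*-V^{\pi'}\|_\infty\le\gamma\|V^*-V^\pi\|_\infty+2H\epsilon_1$. After $B$ rounds, the error is at most $\gamma^BH+2H^2\epsilon_1\le\epsilon$. Multiplying the cost in Lemma 5 by $B$ proves Theorem 1. ∎

## C Proof of Theorem 2: Sample Complexity Lower Bound

### C.1 Construction of Hard Problem Instances

Let $\tau\in(0,1)$ and $\alpha=1-\tau$. Fix integers $k,q\ge2$ and a scale $0<\zeta\le\gamma/32$. There are two actions, and they coincide except at the decision states introduced below.

**Absorbing states.** There are four absorbing states $o,b_1,b_2,b_3$, with values
$$\tfrac H2,\qquad\tfrac H2-\tfrac14,\qquad\tfrac H2-\tfrac12,\qquad\tfrac H2-\tfrac{2\zeta}3 .$$
The reward of each is $1-\gamma$ times its value, which lies in $[0,1]$.

**Gates.** A *gate* is a state $x$ with a *leak* $m\in[0,\tau]$. It moves to each of $b_1,b_2$ with probability $m/2$, and otherwise to a gate or to $o$. Its reward is $\frac12+\frac{3\gamma m}{8\tau}\in[0,1]$.

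Consider candidate values $V=H/2-\zeta U$ on the gates and on $o$, where $0\le U\le1$ and $U(o)=0$. The states $b_1,b_2$ have lower values than all of these, so the minimizer in (1) keeps all their mass. Since $1+\gamma H=H$, the Bellman equation at $x$ becomes
$$U(x)=\frac\gamma\tau\max\big\{\nu U:\ 0\le\nu\le P(\cdot|x),\ \nu\text{ has total mass }\tau-m\big\},\tag{5}$$
where $\nu$ ranges over measures on the gates and $o$. We use three kinds of gates. Any unassigned probability goes to $o$.

- A *scale gate* has a parameter $\beta\in[0,\gamma]$ and no leak. It moves to its child $y$ with probability $\tau\beta/\gamma$. Equation (5) reads $U(x)=\beta U(y)$.
- A *max gate* has children $y_1,\dots,y_t$, each of probability $\tau\alpha/t$, and leak $\tau-\tau\alpha/t$. These probabilities sum to at most $\tau+\tau\alpha\le1$. Equation (5) reads $U(x)=\frac{\gamma\alpha}t\max_iU(y_i)$.
- A *sieve gate* has no leak and moves to a uniformly random child. If at least a $\tau$-fraction of the children attain the largest $U$, equation (5) reads $U(x)=\gamma\max_iU(y_i)$.

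**Selectors.** A single max gate over $q-1$ inputs would lose a factor of order $q$. The following tree loses only a factor of order $q^{1/\lambda}$. Set
$$\ell=\Big\lceil\frac{\ln q}{\ln(1/\tau)}\Big\rceil,\qquad t_0=q-1,\qquad t_{j+1}=\lceil\tau t_j\rceil .$$
A node at depth $j$ holds a list of $t_j$ inputs, and the root holds all of them. For $j<\ell$, the node is a sieve gate with $t_j$ children, which hold the $t_j$ cyclic windows of length $t_{j+1}$ in its list. A node at depth $\ell$ is a max gate whose children are the inputs in its list.

Each entry of a depth-$j$ list belongs to $t_{j+1}\ge\tau t_j$ windows. By induction from the leaves, the solution of (5) at a depth-$j$ node $x$ is
$$U(x)=\gamma^{\ell-j+1}\frac{\alpha}{t_\ell}\max\{U(y):\ y\text{ in the list of }x\}.\tag{6}$$

Define $\Gamma=\gamma^{\ell+3}\alpha^2/(kt_\ell)$ and $\eta=\Gamma/9$. We have $t_\ell\le\tau^\ell q+1/\alpha\le2/\alpha$ and $\gamma q^{-1/\lambda}\le\gamma^\ell\le q^{-1/\lambda}$. Hence
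$$\frac{\gamma^4\alpha^3}{18k}\,q^{-1/\lambda}\le\eta\le\frac19\,q^{-1/\lambda}.\tag{7}$$

**A low-rank kernel.** Let $d_0=1+\lceil4\eta^{-2}\ln q\rceil$. There are unit vectors $u_1,\dots,u_q\in\mathbb R^{d_0-1}$ whose pairwise inner products are at most $\eta$ in absolute value. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $q(q-1)e^{-(d_0-1)\eta^2/2}<1$.

Put $\psi(i,j)=2\eta+(1-2\eta)\langle u_i,u_j\rangle$. Then
$$\operatorname{rank}\psi\le d_0,\qquad\psi(i,i)=1,\qquad\eta\le\psi(i,j)\le3\eta\quad(i\ne j).\tag{8}$$
A product of two off-diagonal entries is at most $9\eta^2\le\eta$. Therefore
$$\max_{v\ne i}\psi(i,v)\,\psi(v,j)\ \le\ \psi(i,j),\qquad\text{with equality if }i\ne j.\tag{9}$$
Equality is attained at $v=j$.

**The null MDP $\mathcal M_0$.** For each word $a\in[q]^k$, create the following states.

1. The state $a$ is a max gate with $k$ children. These are the roots of selectors indexed by $(a,i)$, $i\in[k]$.
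2. The inputs of selector $(a,i)$ are scale gates $(a,i,v)$, one for each $v\in[q]\setminus\{a_i\}$.
3. The scale gate $(a,i,v)$ has parameter $\gamma\psi(a_i,v)/\Gamma\le\gamma/3$. Its child is the word obtained from $a$ by replacing $a_i$ with $v$.
4. The *decision state* $x_a$ has reward $1/2$. Action 1 leads to $a$, and action 2 leads to $b_3$.

In $\mathcal M_0$, the solution of (5) is $U\equiv0$.

**The alternatives $\mathcal M_w$.** Fix $w\in[q]^k$. On words, set
$$U_w(a)=\prod_{i=1}^k\psi(a_i,w_i).$$
Extend $U_w$ to the scale gates by (5), and then to the selectors by (6). All these values lie in $[0,1]$, and (5) holds at every gate that is not a word.

By (6) and the definition of $\Gamma$, the right side of (5) at a word $a$ equals
$$\max_{i\in[k]}\ \Big[\max_{v\ne a_i}\psi(a_i,v)\,\psi(v,w_i)\Big]\prod_{j\ne i}\psi(a_j,w_j).\tag{10}$$
By (9), each of the $k$ terms is at most $U_w(a)$, with equality whenever $a_i\ne w_i$. So (5) also holds at every word $a\ne w$. At $a=w$, we have $U_w(w)=1$, while (10) equals $1-\Delta_w$ for some $\Delta_w\in[0,1]$.

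Define $\mathcal M_w$ from $\mathcal M_0$ by changing only the transition at the state $w$. There, move probability
$$\omega=4\tau\zeta\Delta_w/\gamma$$
from $b_1$ to $b_2$. Since $k\ge2$, the leak at $w$ satisfies $m\ge\tau/2$. Hence $\omega\le\tau/8\le m/4$, and the change is valid.

**Lemma 6.** *In $\mathcal M_w$, every policy has value $H/2-\zeta U_w$ on the gates. Moreover, one feature map, of dimension at most*
$$d_{k,q}=1+kq\,d_0^{\,k-1},$$
*makes $\mathcal M_0$ and all the $\mathcal M_w$ realizable.*

*Proof.* The change at $w$ lowers the Bellman update there by $\gamma\omega/(4\tau)=\zeta\Delta_w$. This is exactly the missing amount. So $H/2-\zeta U_w$ solves the Bellman equation at all gates, and the first claim follows by uniqueness. No transition enters a decision state. Hence $Q^\pi$ does not depend on $\pi$. Call it $Q_w$ in $\mathcal M_w$ and $Q_0$ in $\mathcal M_0$.

Let $\mathcal L\subseteq\mathbb R^q$ be the row space of $\psi$. For a word $a$, the function $w\mapsto U_w(a)$ lies in $\mathcal L^{\otimes k}$. For a node or an input $x$ of selector $(a,i)$, the positive factor shared by all inputs comes out of the maximum in (6). Thus
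$$U_w(x)=h_x(w_i)\prod_{j\ne i}\psi(a_j,w_j)$$
for some $h_x\in\mathbb R^q$.

For each pair $z$, the function $w\mapsto Q_w(z)-Q_0(z)$ is either zero or a multiple of one of these functions. It therefore lies in
$$\sum_{i=1}^k\mathcal L^{\otimes(i-1)}\otimes\mathbb R^q\otimes\mathcal L^{\otimes(k-i)},$$
which has dimension at most $kq\,d_0^{k-1}$. Row rank equals column rank, so the functions $Q_w-Q_0$ span a space of at most this dimension. Add $Q_0$ to the span and take a basis as the features. ∎

### C.2 Establishing the Minimax Lower Bound

**Step 1: The instances are hard to distinguish.** Let $N=q^k\ge4$. All the instances have the same states, rewards and features. The divergence between the transitions of $\mathcal M_0$ and $\mathcal M_w$ at $w$ is at most
$$\frac{\omega^2}{m/2-\omega}+\frac{\omega^2}{m/2+\omega}\le\frac{6\omega^2}m\le\frac{192\,\tau\zeta^2}{\gamma^2}=:\chi .$$

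Consider an algorithm with budget $n$. Let $\mathbb P_0,\mathbb P_w$ be the laws of its transcript and output, and let $n_w$ count its calls at the state $w$. The chain rule, Pinsker's inequality and $\sum_wn_w\le n$ give
$$\frac1N\sum_w\mathrm{TV}(\mathbb P_0,\mathbb P_w)\le\frac1N\sum_w\sqrt{\frac{\chi\,\mathbb E_0n_w}2}\le\sqrt{\frac{\chi n}{2N}} .\tag{11}$$

**Step 2: A good policy identifies $w$.** Set $\zeta=9\epsilon/\gamma\le\gamma/32$. We have $U_w(w)=1$, and by (8), $U_w(a)\le3\eta\le1/3$ for $a\ne w$. In $\mathcal M_w$, action 2 is therefore better at $x_w$, and action 1 is better at every other $x_a$. In both cases the margin is at least $\gamma\zeta/3=3\epsilon$.

Let $E_w$ be the event that $x_w$ is the only decision state where the output policy gives action 2 probability greater than $1/2$. An $\epsilon$-optimal output in $\mathcal M_w$ implies $E_w$. These events are disjoint, so a successful algorithm satisfies
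$$\frac34\le\frac1N\sum_w\mathbb P_w(E_w)\le\frac1N+\sqrt{\frac{\chi n}{2N}} .$$
Hence $n\ge N/(2\chi)$. We have proved the non-asymptotic bound
$$n^*(d_{k,q},\epsilon)\ge\frac{c\,\gamma^4\,q^k}{\tau\epsilon^2}\qquad\text{for all }k,q\ge2 .\tag{12}$$

**Step 3: Choosing the parameters.** Fix $\tau,\gamma$, take $k=\lceil\ln^2q\rceil$, and let $q\to\infty$. By (7), $\eta=q^{-1/\lambda+o(1)}$ and $d_0=q^{2/\lambda+o(1)}$. Therefore
$$d_{k,q}=N^{2/\lambda+o(1)},\qquad\eta^k=N^{-1/\lambda+o(1)}.\tag{13}$$
Each selector has at most $2q^\ell$ nodes, so $N\le S\le5kq^{k+\ell}$. Since $\ell=O(\ln q)=o(k)$, we have $S=N^{1+o(1)}$.

Given a large $d$, choose the largest $q$ with $d_{k,q}\le d$, and pad the features with zeros. Since $\ln d_{k,q}\sim(2/\lambda)\ln^3q$, this choice has $\ln d_{k,q}\sim\ln d$. Thus $N=d^{\lambda/2+o(1)}$, and (12) proves part (a). ∎

### C.3 The Quadratic Lower Bound

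Let $\tau\in(0,1]$, $d'=d-1$ and $\beta=32\epsilon/\gamma\le1/4$. Keep the absorbing states $o,b_1,b_2$. Add one state for each $z\in\{-1,0,1\}^{d'}$, with reward $1/2$ and two actions $\pm$.

Under the parameter $\theta\in\{\pm1\}^{d'}$, action $\pm$ at $z$ moves to $o$, $b_1$ and $b_2$ with respective probabilities
$$1-\tau,\qquad\tau\Big(\frac12\pm\frac{\beta\langle z,\theta\rangle}{d'}\Big),\qquad\tau\Big(\frac12\mp\frac{\beta\langle z,\theta\rangle}{d'}\Big).$$
For every policy, $Q^\pi(z,\pm)$ equals a fixed constant plus $\pm\gamma\beta\langle z,\theta\rangle/(4d')$. This is affine in $\theta$, so $d$ features realize the whole family.

Suppose one policy is $\epsilon$-optimal for two parameters $\theta,\theta'$ at Hamming distance $h$. At $z=(\theta-\theta')/2$, these parameters prefer opposite actions, each by the margin $\gamma\beta h/(2d')$. The policy's two losses at $z$ add up to this margin. So the margin is at most $2\epsilon$, which gives $h\le d'/8$.

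Given a successful algorithm with budget $n$, estimate $\theta$ by any parameter for which its output is $\epsilon$-optimal, and arbitrarily if there is none. The expected Hamming error is at most $d'/8+d'/4$. By Assouad's lemma, some two adjacent parameters have transcripts at total variation distance at least $1/4$.

For adjacent parameters, each call contributes divergence at most $2(2\tau\beta/d')^2/(\tau/4)=32\tau\beta^2/d'^2$. Pinsker's inequality gives $n\ge d'^2/(256\tau\beta^2)$, which proves part (b). ∎

## D Proof of Theorem 3: Single-State Evaluation

**Upper bound.** Here $p=\lambda$. Run Algorithm 1 with the given $z_0$, with $\delta=1/4$, and with $\sigma=\epsilon/\sqrt2\le D^{-1/2}$. Return $f(z_0)$. The claim follows from Lemma 5 and (2).

**Lower bound.** Use the instances of Appendix C.1, with $k,q$ chosen as in Step 3 of Appendix C.2. Set $\zeta=3\epsilon\eta^{-k}$. By (13), $\eta^k=d^{-1/2+o(1)}$. Since $\epsilon\le1/d$, the requirement $\zeta\le\gamma/32$ holds for large $d$.

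Let $z_0$ consist of any fixed word and either action. By (8), $U_w\ge\eta^k$ on all words. Lemma 6 then gives
$$Q_0(z_0)=\frac H2,\qquad Q_w(z_0)\le\frac H2-3\epsilon\quad\text{for every }w .$$
An estimator that is $\epsilon$-accurate with probability $3/4$ therefore forces $\mathrm{TV}(\mathbb P_0,\mathbb P_w)\ge1/2$ for every $w$. By (11),
$$n\ge\frac N{2\chi}=\frac{c\,\gamma^2N\eta^{2k}}{\tau\epsilon^2}\ge\frac{d^{\lambda/2-1-o(1)}}{\epsilon^2}.\qquad∎$$
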